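# Optimal Bregman quantization: when are optimal quantizers nested?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask when the $L^r$-optimal quantizers of a density with respect to a Bregman divergence, $r\ge1$, form a hierarchy: for instance, when does the optimal partition at level $2^{k+1}$ refine the one at level $2^k$ for every $k$? In one dimension we find all smooth solutions. They make up two explicit families of pairs (density, divergence), which are also exactly the pairs for which companding is optimal, or all cells carry the same distortion, at infinitely many levels. For the usual loss $|\xi-x|^r$, the solutions are the densities $Q^{-(r+1)/2}$ on a bounded interval, where $Q$ is a polynomial of degree at most two. We then prove that no infinite hierarchy exists in dimension $d\ge2$.

## 1 Introduction

A clustering is easier to browse and to label when its clusters can be opened into smaller ones. Likewise, a quantizer is easier to transmit when each additional bit subdivides the previous cells. Optimal quantizers do not usually allow this. In Max's tables for the normal distribution [18], the threshold $0.98$ at level $4$ has moved to $1.05$ at level $8$. Optimal partitions at different levels are generally regarded as unrelated (see e.g. [5]), and multi-resolution quantizers are designed by imposing the hierarchy as a constraint [7]. The familiar exception is the uniform distribution on an interval. The successive refinement of Equitz and Cover [8] is a different property, which concerns blocks whose length goes to infinity.

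Since the work of Banerjee et al. [1], the squared Euclidean norm is often replaced by the Bregman divergence of a strictly convex function $F$,
$$\phi_F(\xi,x)=F(\xi)-F(x)-\langle\nabla F(x)\,|\,\xi-x\rangle .$$
Boutoille and Pagès study existence, uniqueness and symmetry of the resulting optimal quantizers in [3], and prove a Zador theorem in [4]. Their one-dimensional analysis shows that two functions compete when $r=2$: the density places the codewords inside the cells, and $F''$ places the boundaries between the codewords. This suggests our question. *For which pairs (density, divergence) do these effects balance so exactly that optimal partitions are nested?*

Our main result is a complete list of such pairs on the line. It also identifies when two classical approximations are exact. The first is the companding rule of Bennett [2] and Panter and Dite [19]. The second is Gersho's principle [10] that all cells contribute equally to the distortion. The closest earlier results we know establish this principle asymptotically [6, 9], show that equal-distortion quantizers are asymptotically optimal [16], or give semi-closed formulas for particular distributions [9, 12]. Individual members of our list may well have been noticed before; geometric boundaries, for instance, are a known heuristic for stratifying skewed populations [15]. We know of no earlier classification, even for the quadratic loss.

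The proof reduces the problem to finding a family of potential wells which all have the same width at each height. Such wells are classical in mechanics [17, §12]. The rigidity that follows is similar in spirit to Poritsky's characterization of conics [20, 11], although we use no result from billiard theory.

The second result completes the answer. In dimension $d\ge2$, fine optimal partitions cannot contain a fixed flat wall, so they cannot refine a fixed nontrivial Voronoi partition.

The paper is organized as follows. Section 2 contains definitions and background. Section 3 states the results and applies them to the usual divergences. In Section 4 we change variables and solve the quantization problem for the two families. Section 5 proves that there is no other solution on the line. Section 6 deals with higher dimensions.

## 2 Definitions and background

### 2.1 Optimal quantizers and towers

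Throughout, $r\in[1,+\infty)$ and $U\subset\mathbb R^d$ is a nonempty open convex set. The function $F:U\to\mathbb R$ is $\mathcal C^2$ with positive definite Hessian, and we write $\phi=\phi_F$. The distribution $P$ has a continuous positive density $h$ on $U$, with $P(U)=1$, and satisfies the moment assumption of [3]:
$$\int_U\big(|\xi|\vee|F(\xi)|\big)^{r/2}P(d\xi)<+\infty. \tag{1}$$
The set $U$ may be smaller than the natural domain of $F$.

The distortion and the closed Bregman–Voronoi cells of a finite set $\Gamma\subset U$ are
$$G(\Gamma)=\int_U\min_{a\in\Gamma}\phi(\xi,a)^{r/2}P(d\xi),\qquad C_a=\Big\{\xi\in U:\phi(\xi,a)=\min_{a'\in\Gamma}\phi(\xi,a')\Big\}.$$
We set $e_{r,n}^r=\inf_{|\Gamma|\le n}G(\Gamma)$. A minimizer is an *optimal quantizer at level $n$*. It has exactly $n$ points since $h>0$.

**Definition 2.1.** A quantizer $\Gamma'$ *refines* $\Gamma$ if each cell of $\Gamma'$ is contained in a cell of $\Gamma$. A *tower* is an infinite sequence of optimal quantizers $\Gamma_k$, at levels $n_1<n_2<\cdots$, such that $\Gamma_{k+1}$ refines $\Gamma_k$ for every $k$.

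### 2.2 First properties

**P1.** *Cells and local bounds* (see [3, Section 4.2]). For $a\ne a'$, the function $\phi(\cdot,a)-\phi(\cdot,a')$ is affine and nonconstant, so cells are convex. The function $\phi(\xi,\cdot)$ increases along every ray issued from $\xi$. Hence, by Taylor's formula, for each compact $K\subset U$ there are $\varepsilon_0,c,C>0$ such that, for $\xi\in K$ and $x\in U$,
$$\phi(\xi,x)\ge c\,(|\xi-x|\wedge\varepsilon_0)^2,\qquad \phi(\xi,x)\le C|\xi-x|^2\ \text{ if }|\xi-x|\le\varepsilon_0. \tag{2}$$

**P2.** *Optimal cells shrink.* Dominated convergence along a dense sequence of codewords gives $e_{r,n}\to0$. By (2), along optimal quantizers whose levels go to infinity, $\operatorname{dist}(\cdot,\Gamma)\to0$ uniformly on compact sets. By (2) again and convexity, the diameters of the cells meeting a given compact set go to $0$ uniformly.

**P3.** *On the line, one cell determines the others.* Let $d=1$. An optimal quantizer has codewords $x_1<\dots<x_n$ and thresholds $\inf U=t_0<\dots<t_n=\sup U$. They satisfy
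$$\phi(t_i,x_i)=\phi(t_i,x_{i+1})\quad(1\le i<n),\qquad \int_{t_{i-1}}^{t_i}(\xi-x_i)\,\phi(\xi,x_i)^{\frac r2-1}P(d\xi)=0\quad(1\le i\le n).$$
The second equation, the master equation, holds because $x_i$ minimizes the distortion of its cell. To justify differentiation, note that $|\xi-x|\phi^{r/2-1}\le C(1+\phi^{r/2})$ locally uniformly in $x$. Near the diagonal this uses $r\ge1$. Away from it, $\phi\ge c|\xi-x|$ by convexity.

By strict monotonicity, $(x_i,t_i)$ determines $x_{i+1}$, and $(t_i,x_{i+1})$ determines $t_{i+1}$. The same holds towards the left. Thus *two optimal quantizers, at any levels, which share a cell and its codeword are equal.*

## 3 Main results

When $d=1$, the *compander* $\theta$ is a primitive on $U$ of $\big(h\,(F'')^{r/2}\big)^{1/(r+1)}$.

**Theorem 3.1 (Dimension one).** *Let $d=1$ and assume that $F$ and $h$ are $\mathcal C^\infty$ on $U$.*

*(a) The following are equivalent.*

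- *(i) There is a tower whose levels satisfy $\log n_k=o(4^k)$.*
- *(ii) For infinitely many $n$, some optimal quantizer at level $n$ has $\theta(t_1),\dots,\theta(t_{n-1})$ in arithmetic progression.*
- *(iii) For infinitely many $n$, the cells of some optimal quantizer at level $n$ all contribute equally to the distortion.*
- *(iv) There is a polynomial $Q$ of degree at most $2$, positive on $U$, such that, up to positive constant factors, either*
$$F''=Q^{-3/2}e^{\alpha\Theta},\qquad h=Q^{-1-\frac r4}e^{-\frac r2\alpha\Theta},\qquad\text{with }\alpha\in\mathbb R,\ \Theta'=1/Q, \tag{A}$$
*or*
$$F''=L^{-3},\qquad h=L^{\frac r2-1}Q^{-\frac{r+1}2},\qquad\text{with $L$ affine and positive on $U$.} \tag{B}$$

*(b) In that case $\theta(U)$ is bounded, and at every level $n$ there is exactly one optimal quantizer. The images of its cells under $\theta$ have equal lengths, and its cells contribute equally to the distortion. In particular, level $n'$ refines level $n$ whenever $n$ divides $n'$.*

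**Theorem 3.2 (Higher dimensions).** *Let $d\ge2$ and let $\Sigma\subset U$ be a nonempty relatively open subset of a hyperplane. For all large $n$, every optimal quantizer at level $n$ has a cell whose interior meets $\Sigma$. Consequently there is no tower.*

**Remarks.** • Condition (i) covers $n_k=2^k$, $k!$ and $2^{2^k}$. We do not claim that this growth condition, or the $\mathcal C^\infty$ assumption, is the weakest possible. Nothing beyond (1) is assumed at the ends of $U$.

• The densities in (iv) are not log-concave in general, so uniqueness in (b) does not come from a theorem of Trushkin's type [21, 3].

**Examples.** Condition (A) on $F$ reads $F'''/F''=(\alpha-\frac32Q')/Q$. Solving for $Q$ and adding the case (B) settles all the one-dimensional divergences listed in [3]. In the table, $U$ is any interval with compact closure in the natural open domain of $F$.

| Divergence | $F(\xi)$ | All densities satisfying (i) | Equally spaced at the thresholds |
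|---|---|---|---|
| Quadratic | $\xi^2$ | $h\propto Q^{-(r+1)/2}$, $Q>0$ on $\bar U$ | $\int d\xi/\sqrt Q$ |
| Norm-like | $\xi^a$, $1<a\ne2$ | $h\propto\xi^{-1-ra/2}$ | $\log\xi$ |
| Kullback–Leibler | $\xi\log\xi$ | $h\propto\xi^{-1-r/2}$ | $\log\xi$ |
| Itakura–Saito | $-\log\xi$ | $h\propto1/\xi$ | $\log\xi$ |
| Exponential | $e^{a\xi}$, $a\ne0$ | $h\propto e^{-ra\xi/2}$ | $\xi$ |
| Logistic, SoftPlus, soft butterfly | | none, on any interval | |

For ordinary quadratic quantization, the first line contains the density $h\propto\xi^{-3/2}$ on $(1,4)$, whose optimal thresholds are $t_i=(1+i/n)^2$, with codewords $\sqrt{t_{i-1}t_i}$. It also contains every bounded truncation of Student's distribution with two degrees of freedom.

An example with full support is $F=\sqrt{1+\xi^2}$ and $h\propto(1+\xi^2)^{-1-r/4}$. Its optimal thresholds are $-\cot(\pi i/n)$.

**Practitioner's corner.** Both families are stable under conditioning on a subinterval. For these pairs, splitting each cell optimally into two therefore produces the globally optimal quantizer at every depth. By Theorem 3.1, this happens for no other smooth pair on the line.

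## 4 Switch to the companded variable

In Sections 4 and 5, $d=1$ and $F$, $h$ are smooth.

### 4.1 A family of potential wells

Set $w=F''$, $V=1/\theta'$, $J=\theta(U)$ and $g=\theta^{-1}$, so that $h=V^{-(r+1)}w^{-r/2}$. We regard functions of $\xi\in U$ as functions of $s=\theta(\xi)\in J$. From now on, a prime on a function denotes $d/ds=V\,d/d\xi$, and derivatives in $\xi$ are written as subscripts. For $m\in J$, define the *well*
$$u_m(s)=\frac{\phi(g(s),g(m))}{(V^2w)(s)}.$$
Since $hV=(V^2w)^{-r/2}$, we have
$$G\big(\{g(m_1),\dots,g(m_n)\}\big)=\int_J\min_i u_{m_i}(s)^{r/2}\,ds<+\infty. \tag{3}$$
Cells, thresholds and lengths are henceforth taken in the variable $s$. Finally, set
$$L=w^{-1/3},\qquad v=\frac V{L^2},\qquad b=\frac{v'}v,\qquad \rho=-\frac{V^2L_{\xi\xi}}{8L},\qquad \kappa=b'+b^2-\rho .$$

**Lemma 4.1.** *(a) The well $u_m$ is the solution of*
$$u''=1-3b\,u'+(6\rho-2\kappa)\,u \tag{4}$$
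*with $u(m)=u'(m)=0$. The solutions of the homogeneous equation are the affine functions of $\xi$ divided by $V^2w$.*

*(b) Condition (A) holds if and only if $b$ and $\rho$ are constant.*

*(c) Condition (B) holds if and only if $\rho=0$ and $\kappa$ is constant.*

*Proof.* (a) Let $\beta=V'/V=V_\xi$ and $\lambda=L'/L$. Then $\beta=b+2\lambda$, and $V^2w$ has logarithmic derivative $\nu=2b+\lambda$. Differentiating $\lambda=VL_\xi/L$ gives
$$\lambda'-b\lambda-\lambda^2=-8\rho. \tag{5}$$
Every smooth $f$ satisfies $f''-\beta f'=V^2f_{\xi\xi}$. Writing $f=V^2w\,u$, we get
$$u''=f_{\xi\xi}/w+(\beta-2\nu)u'+(\beta\nu-\nu^2-\nu')u .$$
Here $\beta-2\nu=-3b$. By (5), the last coefficient is $8\rho-2(b'+b^2)=6\rho-2\kappa$. It remains to take $f=\phi(\cdot,g(m))$, or $f$ affine.

(b) The function $b$ equals a constant $b_0$ if and only if $w\propto V^{-3/2}e^{3b_0\theta/2}$. In that case (5) reads $-32\rho=2VV_{\xi\xi}-V_\xi^2+b_0^2$, whose derivative in $\xi$ is $2VV_{\xi\xi\xi}$. So $\rho$ is also constant if and only if $V$ is a polynomial of degree at most $2$. This is (A), with $V\propto Q$.

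(c) We have $\rho=0$ if and only if $L$ is affine. In that case let $X$ satisfy $X'=v$, that is $X_\xi=L^{-2}$. Then $X=M/L$, where $M$ is affine and linearly independent of $L$. Moreover
$$\frac{d^2(v^2)}{dX^2}=\frac{2v''}v=2\kappa .$$
So $\kappa$ is constant if and only if $v^2$ is a polynomial of degree at most $2$ in $X$. This means $v^2=Q/L^2$, or $V=L\sqrt Q$, which is (B). $\square$

### 4.2 Optimal quantizers for the two families

**Proposition 4.2 (Wells of equal width).** *Assume (A) or (B). Then $J$ has finite length $\Lambda$, and there is a continuous, strictly increasing function $E$ on $[0,\Lambda]$, with $E(0)=0$, which has the following properties.*

*(a) Each $u_m$ extends continuously to an interval containing $\bar J$, in which $S_m(\delta)=\{u_m\le E(\delta)\}$ is a segment of length $\delta$ for every $\delta\in(0,\Lambda]$.*

*(b) Every segment of length $\delta>0$ in $\bar J$ equals $S_m(\delta)$ for exactly one $m\in J$.*

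*Proof.* ▷ *Case (A).* Equation (4) has constant coefficients, so $u_m(s)=u(s-m)$ for a single function $u$ on $\mathbb R$. The derivative $u_m'$ solves the homogeneous equation and vanishes at $m$, with $u_m''(m)=1$. By Lemma 4.1(a), it has the sign of $s-m$ on $J$. Finiteness in (3) then forces $\Lambda<\infty$, and $u$ is strictly decreasing on $[-\Lambda,0]$ and strictly increasing on $[0,\Lambda]$.

For $0<\delta\le\Lambda$, there is thus a unique $\mu\in(0,\delta)$ such that $u(-\mu)=u(\delta-\mu)$. Call this value $E(\delta)$. Extending $u_m$ to $[m-\Lambda,m+\Lambda]$, we get $S_m(\delta)=[m-\mu,m-\mu+\delta]$. Both claims follow.

▷ *Case (B).* Here
$$\phi(\xi,x)=\frac{(\xi-x)^2}{2L(\xi)L(x)^2}=\tfrac12L(\xi)\big(X(\xi)-X(x)\big)^2$$
and $V^2w=Lv^2$. Therefore
$$u_m=\tfrac12W_m^2,\qquad W_m(s)=\frac1{v(s)}\int_m^sv,\qquad v''=\kappa v .$$
Extend $v$, as a solution of this equation, to the largest interval $\hat J\supset J$ on which it is positive. At a finite end of $\hat J$, $|W_m|$ blows up like the inverse of the distance to that end. At an infinite end, it tends to $+\infty$ or, if $\kappa>0$, possibly to $\kappa^{-1/2}$. Since $\int_J|W_m|^r<\infty$ and $r\ge1$, the set $\bar J$ is compact in $\hat J$.

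Let $T(\delta)=\kappa^{-1/2}\tanh(\kappa^{1/2}\delta/2)$, read as $\delta/2$ if $\kappa=0$ and through the tangent if $\kappa<0$. It is strictly increasing on $[0,|\hat J|)$. The explicit solutions of $v''=\kappa v$ satisfy
$$\int_{s_1}^{s_2}v=T(s_2-s_1)\big(v(s_1)+v(s_2)\big),\qquad s_1<s_2\text{ in }\hat J. \tag{6}$$
Let $0<\delta\le\Lambda$. We have $|W_m|>T(\delta)$ near both ends of $\hat J$. So there are $s_1<m<s_2$ with $W_m(s_1)=-T(\delta)$ and $W_m(s_2)=T(\delta)$. By (6), every such pair has $s_2-s_1=\delta$. Both points are therefore unique, which proves (a) with $E=T^2/2$.

Conversely, let $[s_1,s_2]\subset\bar J$ have length $\delta$. By (6), the equation $\int_{s_1}^mv=T(\delta)v(s_1)$ has a unique solution $m$, which lies in $(s_1,s_2)$ and satisfies $W_m(s_2)=T(\delta)$. This proves (b). $\square$

*Proof that (iv) implies (b) in Theorem 3.1.* Set $\Psi(\delta)=\int_0^\delta E^{r/2}$, a strictly convex function. By Proposition 4.2(a), the integral of $u_m^{r/2}$ over $S_m(\delta)$ is $\Psi(\delta)$. Its integral over any other segment of length $\delta$ in $\bar J$ is strictly larger. If $\Gamma$ has at most $n$ cells, of lengths $\delta_i$, then
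$$G(\Gamma)\ge\sum_i\Psi(\delta_i)\ge n\Psi(\Lambda/n).$$
Equality requires $n$ cells of equal length, with the codewords given by Proposition 4.2(b). Conversely, these codewords achieve at most $n\Psi(\Lambda/n)$ by (3). This proves (b), and hence (i), (ii) and (iii). It also gives the exact error $e_{r,n}^r=n\Psi(\Lambda/n)$. $\square$

## 5 Rigidity in dimension one

### 5.1 The toolbox

Write $u_m(s)=\frac12(s-m)^2k(s,m)$, where $k$ is smooth and positive and $k(m,m)=1$. Let $\sigma_m$ be the local inverse of $s\mapsto(s-m)\sqrt{k(s,m)}$. The width of the well at height $y^2/2$ is $\sigma_m(y)-\sigma_m(-y)$. By Lagrange inversion, its Taylor series is
$$2\sum_{j\ge0}I_j(m)\frac{y^{2j+1}}{2j+1},\qquad I_j(m)=[z^{2j}]\;k(m+z,m)^{-j-\frac12}, \tag{7}$$
where $[z^i]$ extracts a Taylor coefficient. The next two lemmas show that constancy of $I_1$, $I_2$, $I_3$ forces (A) or (B).

Define functions $\tau$ and $\omega$ by the last two equations of the system
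$$b'=\kappa+\rho-b^2,\qquad \rho'=\tau-4b\rho,\qquad \tau'=\omega+3\rho^2-3b\tau. \tag{8}$$
Give $b,\rho,\tau,\kappa,\omega$ the weights $1,2,3,2,4$.

**Lemma 5.1 (Three coefficients of the width).** *We have $I_1=\kappa$. If $\kappa$ is constant, then $I_2=\kappa^2-\omega/6$. If $\kappa$ and $\omega$ are constant, then $I_3$ is a homogeneous polynomial of weight $6$ in $b,\rho,\tau,\kappa,\omega$. Its part free of $\kappa$ and $\omega$ is $\frac3{200}H_0$, where*
$$H_0=19\tau^2-68b\rho\tau+64b^2\rho^2+5\rho^3 .$$

*Proof.* Differentiating (4) gives $u^{(n)}=A_nu+B_nu'+D_n$, where $(A_2,B_2,D_2)=(6\rho-2\kappa,-3b,1)$ and
$$A_{n+1}=A_n'+A_2B_n,\qquad B_{n+1}=B_n'+A_n-3bB_n,\qquad D_{n+1}=D_n'+B_n. \tag{9}$$
Thus $u_m^{(n)}(m)=D_n(m)$, and $k(m+z,m)$ has Taylor series $1+\sum_{n\ge3}2D_nz^{n-2}/n!$.

▷ *First coefficient.* We find $D_3=-3b$, $B_3=3\rho-5\kappa+12b^2$ and $D_4=15b^2-8\kappa$. Hence $I_1=-\frac18\big(D_4-\frac53D_3^2\big)=\kappa$.

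▷ *Second coefficient.* With $\kappa$ constant, (8) and (9) give
$$\begin{aligned}
A_3&=6\tau-42b\rho+6\kappa b,\\
B_4&=9\tau-39b\rho+45\kappa b-60b^3,\\
D_5&=9\tau-9b\rho+75\kappa b-90b^3,\\
A_4&=6\omega-60b\tau-6\rho^2+282b^2\rho-72\kappa\rho+16\kappa^2-30\kappa b^2,\\
B_5&=15\omega-153b\tau-18\rho^2+414b^2\rho-66\kappa\rho+61\kappa^2-390\kappa b^2+360b^4,\\
D_6&=24\omega-189b\tau+189b^2\rho+136\kappa^2-735\kappa b^2+630b^4 .
\end{aligned}$$
The binomial expansion in (7) yields
$$-144\,I_2=D_6-7D_3D_5-\tfrac{35}8D_4^2+\tfrac{105}4D_3^2D_4-\tfrac{385}{24}D_3^4=24\omega-144\kappa^2 .$$

▷ *Third coefficient.* Since $\kappa$ and $\omega$ are now constant, (8) and (9) show that $D_n$ is a homogeneous polynomial of weight $n-2$. So $I_3$ has weight $6$. Differentiation preserves the ideal generated by $\kappa$ and $\omega$, and we compute modulo this ideal. Two more applications of (9) give the following coefficients.

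| | $\rho\tau$ | $b^2\tau$ | $b\rho^2$ | $b^3\rho$ | $b^5$ |
|---|---|---|---|---|---|
| $A_5$ | −18 | 522 | 198 | −2052 | 0 |
| $B_6$ | −207 | 2007 | 765 | −4338 | −2520 |
| $D_7$ | −396 | 2952 | 576 | −2952 | −5040 |

| | $\tau^2$ | $b\rho\tau$ | $b^3\tau$ | $\rho^3$ | $b^2\rho^2$ | $b^4\rho$ | $b^6$ |
|---|---|---|---|---|---|---|---|
| $A_6$ | −18 | 648 | −4662 | 36 | −3888 | 16524 | 0 |
| $B_7$ | −225 | 8262 | −25056 | 180 | −20061 | 47304 | 20160 |
| $D_8$ | −621 | 18090 | −42768 | −432 | −25245 | 42768 | 45360 |

For $3\le n\le8$, the pure power of $b$ in $D_n$ is $(n+1)!\,(-b)^{n-2}/8$. This is the $n$th derivative at $0$ of the well $\frac12z^2k_0(z)$, where
$$k_0(z)=\Big(\frac{1+bz/2}{1+bz}\Big)^2,\qquad b=b(m).$$
The inverse of $z\sqrt{k_0(z)}$ is $y+by^2/(1+\sqrt{1+b^2y^2})$, whose odd part is $y$. So this well has $I_3=0$.

Let $R_n$ be $D_n$ without its pure power of $b$. Then $k=k_0+f+O(z^7)$, with $f=\sum_{n=5}^82R_nz^{n-2}/n!$, and
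$$I_3=[z^6]\Big(-\tfrac72\,f\,k_0^{-9/2}+\tfrac{63}8f^2\Big),\qquad k_0^{-9/2}=1+\tfrac92bz+\tfrac{27}4b^2z^2+\tfrac{21}8b^3z^3+\cdots$$
Consequently
$$-5760\,I_3=R_8+36bR_7+378b^2R_6+882b^3R_5-\tfrac{63}5R_5^2=-\tfrac{432}5H_0.\qquad\square$$

**Lemma 5.2 (An algebraic alternative).** *Let $\kappa,\omega$ be real constants and let $(b,\rho,\tau)$ solve (8) on an open interval. Assume that $H(b,\rho,\tau)\equiv0$, where the polynomial $H$ equals $H_0$ plus terms of weight less than $6$ in $b,\rho,\tau$. Then either $\rho\equiv0$ or $b,\rho,\tau$ are constant.*

*Proof.* Assume that the solution is nonconstant and that $\rho\not\equiv0$.

▷ *The solution lies on an algebraic curve.* The polynomial $H_0$ is quadratic in $\tau$, with constant leading coefficient. Its discriminant $-20\rho^2(12b^2+19\rho)$ is not a square. So $H_0$ is irreducible over $\mathbb C$, and hence so is $H$.

Let $\dot H$ be the derivative of $H$ along the vector field (8). Its part of top weight $7$ equals $61\rho^2\tau$ when $b=0$. If $H$ divided $\dot H$, this part would be a constant multiple of $bH_0$. Thus $H$ and $\dot H$ are coprime, and both vanish along the solution.

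The functions $b,\rho,\tau$ are analytic, so they generate a field over $\mathbb C$, which by the above has transcendence degree one. It is the field of meromorphic functions of a compact connected Riemann surface. By (8), $d/ds$ is a derivation of this field, that is, a meromorphic vector field.

▷ *Leading terms at a pole.* At least one of $b,\rho,\tau$ has a pole. Consider any such point, with local coordinate $z$, and write $d/ds=f(z)\,z\,d/dz$. Set
$$\nu=\max\big(-\operatorname{ord}b,\,-\tfrac12\operatorname{ord}\rho,\,-\tfrac13\operatorname{ord}\tau\big)>0 .$$
After substituting $z^6$ for $z$, we may assume that $\nu$ is an integer. Then $(z^\nu b,z^{2\nu}\rho,z^{3\nu}\tau)$ tends to a nonzero triple $(b_0,\rho_0,\tau_0)$, at which $H_0$ vanishes.

The equation in (8) for a component with nonzero limit shows that $\nu z^\nu f$ has a finite limit $\mu$. Passing to the limit in all three equations gives
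$$\rho_0=b_0(b_0-\mu),\qquad \tau_0=(4b_0-2\mu)\rho_0,\qquad \rho_0^2=(b_0-\mu)\tau_0 .$$
If $\rho_0\ne0$, these imply $\mu=\frac32b_0$, $b_0^2=-2\rho_0$ and $\tau_0=b_0\rho_0$. Then $H_0(b_0,\rho_0,\tau_0)=-25\rho_0^3\ne0$, a contradiction. Therefore $\rho_0=\tau_0=0$ and $\mu=b_0\neq0$.

▷ *Conclusion.* Since $\mu=b_0$, a nonzero meromorphic function $\psi$ of order $p$ at this point satisfies $\psi'/(b\psi)\to p/\nu$. So $\psi'+jb\psi$ has order exactly $p-\nu$ whenever $p\ne-j\nu$.

Let $p=\operatorname{ord}\rho$, so that $p>-2\nu$. Then $\tau=\rho'+4b\rho$ has order $p-\nu>-3\nu$, and $\omega+3\rho^2=\tau'+3b\tau$ has order $p-2\nu$. Hence $p-2\nu\ge\min(0,2p)$. Since $p>-2\nu$, this forces $p\ge2\nu>0$.

Thus $\rho$ vanishes at every point where one of $b,\rho,\tau$ has a pole. So $\rho$ has a zero and no pole on a compact connected surface. This gives $\rho\equiv0$, a contradiction. $\square$

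### 5.2 End of the proof of Theorem 3.1

We show that each of (i), (ii), (iii) implies (iv).

**Step 1** (*Distortion of a small cell*). Set
$$\Phi(s,\delta)=\min_{m\in J}\int_{s-\delta/2}^{s+\delta/2}u_m^{r/2}.$$
By P1, any minimizer has the form $m=s+\mu\delta$ with $|\mu|\le\frac12$. For such $m$, the integral is
$$2^{-r/2}\delta^{r+1}\int_{-1/2}^{1/2}|t-\mu|^r\,k(s+t\delta,s+\mu\delta)^{r/2}dt .$$
The last integral is continuous in $(s,\delta,\mu)$ and invariant under $(\delta,\mu)\mapsto(-\delta,-\mu)$. It is smooth for $|\mu|<\frac12$, as one sees by splitting it at $\mu$ and rescaling both parts to $[0,1]$. At $\delta=0$ it has a unique minimum in $\mu$, located at $0$ and nondegenerate.

By the implicit function theorem, for small $\delta$ and locally uniformly in $s$, the minimizer $m=m(s,\delta)$ is unique and smooth, and $\Phi/\delta^{r+1}$ is smooth and even in $\delta$. Denote its Taylor series by
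$$\gamma_0+\gamma_2(s)\delta^2+\gamma_4(s)\delta^4+\cdots,$$
where $\gamma_0>0$ is a constant. Since the derivative in $m$ vanishes at the minimizer,
$$\partial_\delta\Phi\pm\tfrac12\partial_s\Phi=u_{m(s,\delta)}(s\pm\delta/2)^{r/2}. \tag{10}$$

In Steps 2 and 3 we prove that all the $\gamma_j$ are constant. Suppose not. Let $j\ge2$ be the first index for which $\gamma_j$ is nonconstant, and let $K\subset J$ be a nontrivial segment on which $\gamma_j'$ does not vanish. By P2, the optimal cells meeting $K$ shrink as the level grows. The terms $o(1)$ below refer to this limit and are uniform on $K$.

**Step 2** (*Adjacent cells*). Let $[t-\delta,t]$ and $[t,t+\delta_+]$ be cells of an optimal quantizer contained in $K$. Their wells agree at $t$. By (10), this reads $f_-(t,\delta)=f_+(t,\delta_+)$, where
$$f_\pm(t,\delta)=\big(\partial_\delta\Phi\mp\tfrac12\partial_s\Phi\big)(t\pm\delta/2,\delta).$$
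Both functions $f_\pm/\delta^r$ are smooth and equal $(r+1)\gamma_0$ at $\delta=0$. The constant coefficients of $\Phi$ cancel in their difference, so
$$f_+(t,\delta)-f_-(t,\delta)=(r+j)\,\gamma_j'(t)\,\delta^{r+j+1}+O(\delta^{r+j+2}).$$
Since $\partial\log f_+/\partial\log\delta=r+O(\delta)$, we obtain
$$\log\frac{\delta_+}\delta=\eta(t)\,\delta^{j+1}(1+o(1)),\qquad \eta=-\frac{(r+j)\,\gamma_j'}{r(r+1)\gamma_0}\ne0. \tag{11}$$
This contradicts (ii). The logarithm of the ratio of the two cell distortions is
$$\Big((r+1)\eta(t)+\frac{\gamma_j'(t)}{\gamma_0}+o(1)\Big)\delta^{j+1}=\Big(-\frac{j\,\gamma_j'(t)}{r\gamma_0}+o(1)\Big)\delta^{j+1}\neq0,$$
which contradicts (iii).

**Step 3** (*Two consecutive levels of a tower*). Assume (i). Let $\delta_k$ be the length of a cell $[t-\delta_k,t]$ of $\Gamma_k$ containing the midpoint of $K$. Summing (11) shows that all cells of $\Gamma_k$ in $K$ have length $\delta_k(1+o(1))$. In particular $n_k\ge c/\delta_k$.

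Write $\delta=\delta_k$. The chosen cell is a union of $N$ cells of $\Gamma_{k+1}$. For large $k$ we have $N\ge2$. Otherwise the two quantizers would share this cell and, by Step 1, its codeword, contrary to P3.

Let $\varepsilon_1,\varepsilon_2,\dots$ be the lengths of the successive cells of $\Gamma_{k+1}$, starting from $t-\delta$. The first $2N$ of them lie in $K$ and equal $(\delta/N)(1+o(1))$. Adding $N$ instances of (11) gives
$$\log\frac{\varepsilon_{i+N}}{\varepsilon_i}=N^{-j}\eta(t)\,\delta^{j+1}(1+o(1)),\qquad 1\le i\le N.$$
Since $\varepsilon_1+\dots+\varepsilon_N=\delta$, the quantizer $\Gamma_{k+1}$ has a threshold at
$$t+\varepsilon_{N+1}+\dots+\varepsilon_{2N}=t+\delta+N^{-j}\eta(t)\,\delta^{j+2}(1+o(1)).$$
It also inherits the next threshold of $\Gamma_k$, which by (11) is
$$t+\delta+\eta(t)\,\delta^{j+2}(1+o(1)).$$
These two thresholds are distinct because $N^{-j}\le\frac14$, and their distance is $O(\delta^{j+2})$. Hence $\delta_{k+1}\le C\delta_k^4$ for all large $k$. As $\delta_k\to0$, iteration gives $\log(1/\delta_k)\ge c\,4^k$ for large $k$. This contradicts $\log n_k=o(4^k)$.

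**Step 4** (*Conclusion*). All the $\gamma_j$ are therefore constant. By (10), the two functions
$$y_\pm(s,\delta)=\sqrt{2u_{m(s,\delta)}(s\pm\delta/2)}$$
have the same Taylor series $Y(\delta)=\delta/2+\cdots$. This series does not depend on $s$, and the remainders are locally uniform in $s$.

Fix $m\in J$. For small $\delta$, choose $s$ such that $m(s,\delta)=m$, which is possible by the intermediate value theorem. Then $\sigma_m(y_+)-\sigma_m(-y_-)=\delta$. Hence the series (7) is the compositional inverse of $Y$, and does not depend on $m$.

In particular $I_1$, $I_2$, $I_3$ are constant. By Lemma 5.1, so are $\kappa$ and $\omega$, and Lemma 5.2 applies with $H$ equal to $\frac{200}3I_3$ minus its constant value. So either $\rho\equiv0$, or $b$ and $\rho$ are constant. By Lemma 4.1, (B) or (A) holds. $\square$

## 6 Higher dimensions: proof of Theorem 3.2

The idea is to slide one side of a flat wall along the other, in a region $M$ cells wide. The deformation costs $O(M^{d-2})$ times the distortion of one cell, whereas redrawing the cells along the wall saves a multiple of $M^{d-1}$.

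Choose coordinates so that $0\in\Sigma\subset\Pi=\{\xi_d=0\}$. Take a closed ball $B=\bar B(0,R)\subset U$ with $B\cap\Pi\subset\Sigma$. Suppose that, at arbitrarily large levels $n$, there is an optimal $\Gamma$ none of whose cell interiors meets $\Sigma$. Set $\ell=\max_B\operatorname{dist}(\cdot,\Gamma)$, which tends to $0$ by P2. The parameter $M$ is fixed and large, and $n$ is then taken large. The positive constants $c,C$ depend on neither.

**Step 1** (*All cells have size $\ell$*). We use the classical insertion and deletion argument (see [14, 13]). By (2) and convexity, a cell $C_a$ meeting $B(0,R/2)$ is contained in $B\cap B(a,C\ell)$. Also by (2), inserting a codeword at a point of $B$ at distance $\ell$ from $\Gamma$ saves at least $c\ell^{d+r}$.

Suppose that another codeword $a'$ satisfies $|a-a'|=t\ell$ with $t\le1$. Then $\phi(\cdot,a')-\phi(\cdot,a)\le Ct\ell^2$ on $C_a$, so deleting $a$ costs at most $C\sqrt t\,\ell^{d+r}$. Optimality gives $t\ge c$. Using (2) once more,
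$$B(a,c\ell)\subset C_a\subset B(a,C\ell). \tag{12}$$
The interior of each such cell misses $\Pi$, so the cell lies on one side of $\Pi$. We call it upper or lower accordingly.

**Step 2** (*The cost of sliding*). Let $\chi$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. The vector field
$$Z=\partial_d(\xi_d\chi)\,e_1-\partial_1(\xi_d\chi)\,e_d$$
is divergence free, tangent to $\Pi$, and equal to $e_1$ on $B(0,1)$. Let $T_t$ be the flow of $\ell Z(\cdot/(M\ell))$ on $\{\xi_d>0\}$, and the identity elsewhere. It is a bijection of $U$ which preserves Lebesgue measure.

Let $q$ be a $\phi$-nearest neighbour projection on $\Gamma$. The codebook $T_t\Gamma$, used with the transported cells $T_tC_a$, has distortion
$$\mathcal E(t)=\int_U\phi\big(T_t\xi,T_tq(\xi)\big)^{r/2}h(T_t\xi)\,d\xi,\qquad \mathcal E(0)=G(\Gamma).$$
The integrand depends on $t$ only for $\xi\in B(0,3M\ell)$. For almost every such $\xi$, the points $\xi$ and $q(\xi)$ lie on the same side of $\Pi$. Thus, for $|t|\le1$, the vector $\zeta(t)=T_t\xi-T_tq(\xi)$ satisfies
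$$|\zeta|\le C\ell,\qquad |\dot\zeta|\le C|\zeta|/M,\qquad |\ddot\zeta|\le C|\zeta|/M^2 .$$
Put $\|\zeta\|^2=\frac12\langle\nabla^2F(0)\zeta\,|\,\zeta\rangle$. The second derivative of $\|\zeta(t)\|^r$ is at most $C\ell^r/M^2$. By continuity of $h$ and $\nabla^2F$, the integrand equals $h(0)\|\zeta(t)\|^r+o(\ell^r)$, uniformly on this ball. Hence, for large $n$,
$$\mathcal E(t)+\mathcal E(-t)-2G(\Gamma)\le CM^{d-2}\ell^{d+r},\qquad|t|\le1. \tag{13}$$

**Step 3** (*The gain along the wall*). Let $z\in\Pi$ with $|z|\le M\ell/2$. The disc $\Pi\cap B(z,\ell)$ is covered by the convex sets $C_a\cap C_{a'}$, with $C_a$ upper and $C_{a'}$ lower. By (12), at most $C$ of them meet the disc. One of them therefore meets it in a convex set of $(d-1)$-volume at least $c\ell^{d-1}$. Having diameter at most $2\ell$, this set contains a disc of radius $c\ell$, centred at some point $z'$.

By convexity and (12), there is a constant $c_1\in(0,\frac13)$ such that $C_a$ contains the upper half of $B(z',3c_1\ell)$ and $C_{a'}$ contains its lower half.

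Take $t=\pm c_1$. For large $M$, the map $T_t$ acts on the interior of $C_a$ as the translation by $t\ell e_1$. So the transported partition assigns the upper half of $B(z',2c_1\ell)$ to $a_t=a+t\ell e_1$, and its lower half to $a'$.

The affine function $f=\phi(\cdot,a_t)-\phi(\cdot,a')$ has gradient $\nabla F(a')-\nabla F(a_t)$, of norm at most $C\ell$. Since $\phi(\cdot,a)=\phi(\cdot,a')$ on a disc of $\Pi$, we have $\partial_1F(a)=\partial_1F(a')$. Therefore
$$|\partial_1f|=|\partial_1F(a)-\partial_1F(a_t)|\ge c\ell .$$
It follows that $f$ has constant sign, with $|f|\ge c\ell^2$, on a ball of radius $c\ell$ inside $B(z',2c_1\ell)$, centred at one of the points $z'\pm c_1\ell e_1$. One half of this ball is assigned to the worse of the two codewords. Both divergences are at most $C\ell^2$ there, so reassigning this half saves at least $c\ell^{d+r}$.

This change takes place within $B(z,2\ell)$. We make it at $cM^{d-1}$ points $z$ at mutual distances at least $4\ell$. By optimality,
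$$G(\Gamma)\le G(T_t\Gamma)\le\mathcal E(t)-cM^{d-1}\ell^{d+r},\qquad t=\pm c_1 .$$
Adding these two inequalities and using (13) gives $cM^{d-1}\le CM^{d-2}$, which is false for large $M$. This proves the first claim.

**Step 4** (*No tower*). In a tower, $\Gamma_2$ has at least two points, so two of its cells share a relatively open piece $\Sigma$ of a hyperplane. No cell of a refinement of $\Gamma_2$ has an interior point in $\Sigma$. This contradicts the first claim. $\square$

## References

[1] A. Banerjee, S. Merugu, I. S. Dhillon, J. Ghosh. Clustering with Bregman divergences. *J. Mach. Learn. Res.* 6, 2005.

[2] W. R. Bennett. Spectra of quantized signals. *Bell System Tech. J.* 27, 1948.

[3] G. Boutoille, G. Pagès. Optimal Bregman quantization: existence and uniqueness of optimal quantizers revisited. arXiv:2506.01746, 2025.

[4] G. Boutoille, G. Pagès. Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354, 2026.

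[5] E. Cecini, E. De Vito, L. Rosasco. Multi-scale vector quantization with reconstruction trees. arXiv:1907.03875, 2019.

[6] S. Delattre, J.-C. Fort, G. Pagès. Local distortion and $\mu$-mass of the cells of one dimensional asymptotically optimal quantizers. *Comm. Statist. Theory Methods* 33, 2004.

[7] S. Dumitrescu, X. Wu. On properties of locally optimal multiple description scalar quantizers with convex cells. *IEEE Trans. Inform. Theory* 55, 2009.

[8] W. Equitz, T. Cover. Successive refinement of information. *IEEE Trans. Inform. Theory* 37, 1991.

[9] J.-C. Fort, G. Pagès. Asymptotics of optimal quantizers for some scalar distributions. *J. Comput. Appl. Math.* 146, 2002.

[10] A. Gersho. Asymptotically optimal block quantization. *IEEE Trans. Inform. Theory* 25, 1979.

[11] A. Glutsyuk. On curves with the Poritsky property. *J. Fixed Point Theory Appl.* 24, 2022.

[12] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions.* Lecture Notes in Math. 1730, Springer, 2000.

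[13] S. Graf, H. Luschgy, G. Pagès. The local quantization behavior of absolutely continuous probabilities. *Ann. Probab.* 40, 2012.

[14] P. M. Gruber. Optimum quantization and its applications. *Adv. Math.* 186, 2004.

[15] P. Gunning, J. M. Horgan. A new algorithm for the construction of stratum boundaries in skewed populations. *Survey Methodology* 30, 2004.

[16] W. Kreitmeier. Asymptotic optimality of scalar Gersho quantizers. *Constr. Approx.* 38, 2013.

[17] L. D. Landau, E. M. Lifshitz. *Mechanics*, 3rd ed. Pergamon, 1976.

[18] J. Max. Quantizing for minimum distortion. *IRE Trans. Inform. Theory* 6, 1960.

[19] P. F. Panter, W. Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* 39, 1951.

[20] H. Poritsky. The billiard ball problem on a table with a convex boundary: an illustrative dynamical problem. *Ann. of Math.* 51, 1950.

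[21] A. V. Trushkin. Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. *IEEE Trans. Inform. Theory* 28, 1982.
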